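# Multiply Robust Inference without a Multiply Robust Estimating Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply robust estimators remain valid when all but one of several working models fail. They are usually derived from the algebra of a particular influence function, and their confidence intervals tend to lose this protection once nuisance parameters are learned or selected flexibly. We give a general construction that needs no such algebra. Call a convex set of laws flat if the target is affine on it. For a union of parametric families of flat sets, we prove that uniformly normal $\sqrt n$ inference is possible if and only if the target is uniformly differentiable on the union. For every smooth functional, such inference extends to nonparametric families with a finite entropy integral, while all remaining nuisance parameters are arbitrary. We also merge $M$ candidate learners into one whose actual bias is at most a multiple of the best candidate's convex bias bound, plus a term of order $\log M/n$. This price and the entropy exponent are optimal, and neither convexity nor flatness can be dropped. We apply the results to the average treatment effect with an invalid instrument and to nonmonotone missing data.

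**Keywords:** Convex model, Defensive forecasting, Invalid instrument, Multiple robustness, Post-selection inference

## 1. Introduction

A causal effect can often be estimated in several ways, each relying on a different part of the observed data law. An estimator is multiply robust if it is valid whenever one of the corresponding working models is correct. Such estimators are available for mediation (Tchetgen Tchetgen and Shpitser, 2012), instrumental variables (Wang and Tchetgen Tchetgen, 2018) and negative controls (Shi et al., 2020). Sun, Cui and Tchetgen Tchetgen (2022) constructed one for the average treatment effect (ATE) with an instrument that violates the exclusion restriction. Each construction starts from an estimating function that turns out, on calculation, to be unbiased in every working model.

Sun et al. (2022), building on Cui and Tchetgen Tchetgen (2024), also proposed to use multiple robustness to choose among machine learners for general functionals. Their oracle inequality concerns a pseudo-risk rather than the bias, and they leave inference after selection open. They further observe that intervals based on machine learning generally need every nuisance learner to be consistent. That requirement has been relaxed for the unconfounded ATE and other linear functionals of a regression (Benkeser et al., 2017; Hirshberg and Wager, 2021; van der Laan et al., 2024). The sharpest results we know for general learner classes are those of Gu et al. (2026) and Gu (2026), for the partially linear model and linear functionals. All these arguments use a bias that is bilinear in two nuisance errors. Invalid instruments lead to a nonlinear functional with five interlocking nuisance functions.

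In this paper we treat arbitrary smooth functionals, with no assumed covariate structure or product form for the bias. We first determine exactly when parametric working models can be combined into one uniformly asymptotically normal estimator. We then prove an oracle inequality for the actual bias, which gives valid intervals after aggregating as many as $\exp\{o(\sqrt n)\}$ learners. Finally we show that multiply robust inference survives with nonparametric working models. One correct model of Donsker size is enough, even if nothing else about the law can be estimated.

The proofs combine the minimax construction of tests against convex sets (Le Cam, 1986), defensive forecasting (Vovk et al., 2005) and chaining (Dudley, 1967). Kosoy (2017) constructed forecasts that approach every correct convex model in a countable collection. Our starting point is that, on a flat set, the bias of an influence function is both affine in the true law and quadratic in Hellinger distance. It can therefore be converted into the growth rate of a single bet.

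Section 2 fixes notation. Sections 3 and 4 treat parametric and flexible nuisance models. Section 5 gives lower bounds, Section 6 gives applications, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2. Preliminaries

Let $O_1,\dots,O_n$ be independent with common law $P$. Fix a $\sigma$-finite measure $\nu$, and let $\mathcal D$ be the set of all laws with a $\nu$-density. Write
$$Pf=\int f\,dP,\qquad \|f\|_P^2=Pf^2,\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\nu .$$
A law lies *within $\epsilon$* of a set $C$ if it is at Hellinger distance at most $\epsilon$ from some element of $C$. A set lies within $\epsilon$ of $C$ if all its elements do. The target is a bounded functional $\gamma$ on a model $\mathcal P\subset\mathcal D$, which need not be convex.

**Definition 1.** A set $C\subset\mathcal P$ is *$w$-flat* if it is convex under mixing and $|\gamma-\ell|\le w$ on $C$ for some affine function $\ell$. It is *flat* if $w=0$.

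Flat sets arise by fixing the nuisance parameters that one estimation strategy needs. If these are defined by moment restrictions linear in $P$, the laws sharing them form a convex set. If the strategy supplies $\psi$ with $P\psi=\gamma(P)$ on that set, the set is flat. If it supplies an estimating equation, one includes $\gamma$ among the fixed parameters. A working model is then a union of flat sets, one for each value of its parameter.

**Definition 2.** An estimator $\hat\gamma$, possibly randomized, is *centered* on $\mathcal M\subset\mathcal P$ if $\Delta_n=\sqrt n\{\hat\gamma-\gamma(P)\}$ is $O_P(1)$ and $E_P\,g(\Delta_n)\to0$ for every bounded odd Lipschitz $g$, both uniformly in $P\in\mathcal M$. The model $\mathcal M$ *admits uniform normal inference* if there are a centered $\hat\gamma$ and a uniformly $O_P(1)$ statistic $\hat\sigma$ such that
$$\sup_{P\in\mathcal M}\sup_x\big|\Pr\nolimits_P(\Delta_n/\hat\sigma\le x)-\Phi(x)\big|\to0 .$$

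### 2.1 The ATE with an invalid instrument

Let $O=(Y,A,Z,X)$, with outcome $|Y|\le1$, binary treatment $A$, binary instrument $Z$ and Euclidean covariates $X$, and let $\nu$ be a product measure. Put
$$\pi(X)=E(Z\mid X),\quad \mu(Z,X)=E(A\mid Z,X),\quad \sigma^2=\mu(1-\mu),\quad D(X)=\sigma^2(1,X)-\sigma^2(0,X).$$
For a fixed $c_0>0$, the model $\mathcal P_{\rm IV}$ requires $\pi,\mu\in[c_0,1-c_0]$ and $|D|\ge c_0$. Under the causal assumptions of Sun et al. (2022), the ATE is $\gamma=E\beta(X)$, where
$$\beta(X)=\{\operatorname{Cov}(A,Y\mid Z=1,X)-\operatorname{Cov}(A,Y\mid Z=0,X)\}/D(X).$$
Let $\tau(Z,X)=E(Y-\beta A\mid Z,X)$ and $\rho(X)=\operatorname{Cov}(A,Y-\beta A\mid Z,X)$, which is free of $Z$. Their three working models restrict, respectively,
$$\eta_1=(\pi,\mu),\qquad \eta_2=(\pi,\beta,\tau),\qquad \eta_3=(\mu,\beta,\rho).$$
Fixing $\eta_1$ or $\eta_3$ gives a flat set. So does fixing $\eta_2$, under the sign condition in Section 6.1.

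## 3. Multiply robust estimation

We begin with parametric working models. Here $\gamma$ need only be defined on their union $\mathcal M=\bigcup_{k=1}^K\mathcal M_k$.

**Assumption 1.** For each $k$, $\mathcal M_k=\bigcup_{a\in\Theta_k}C_{k,a}$ with $\Theta_k\subset\mathbb R^d$, and:

(i) each $C_{k,a}$ is flat;

(ii) $C_{k,a}$ lies within $L|a-a'|$ of $C_{k,a'}$, for a constant $L$;

(iii) some estimator $\hat a_k$ has $\sqrt n|\hat a_k-a|=O_P(1)$, uniformly over $a\in\Theta_k$ and $P\in C_{k,a}$.

The assumption concerns each working model separately. The models need not be compatible or variation independent.

**Definition 3.** The functional $\gamma$ is *uniformly differentiable* on $\mathcal M$ if there are a constant $L$ and a bounded function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds. For each $Q\in\mathcal M$ and $\delta\in(0,2]$, some $\varphi_{Q,\delta}$ satisfies $\|\varphi_{Q,\delta}\|_Q\le L$, $\|\varphi_{Q,\delta}\|_\infty\le L/\delta$ and
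$$|P\varphi_{Q,\delta}-\gamma(P)|\le\delta\,\omega(\delta)\quad\text{for all }P\in\mathcal M\text{ with }H(P,Q)\le\delta .$$

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

*(a) a centered estimator exists on $\mathcal M$;*

*(b) $\gamma$ is uniformly differentiable on $\mathcal M$;*

*(c) $\mathcal M$ admits uniform normal inference.*

*The implication from (a) to (b) holds for every model $\mathcal M$.*

The only obstacle to multiple robustness is therefore a local failure of linearity. To see such a failure, let $O\in\{-1,1\}^3$, suppose that at least two coordinates share a mean, and let $\gamma$ be that mean. This mimics the majority rule for invalid instruments (Kang et al., 2016). Take densities $1+\theta^\top o$ relative to the uniform law, with $\theta$ small. Then $\gamma=0$ on each coordinate axis, while $\gamma=\theta_1$ on the diagonal. No linear function approximates both, so no centered estimator exists.

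### 3.1 Learning an estimating function

All our estimators come from one procedure. A *test at $Q$* is a function $f$ with $|f|\le1/8$ and $Qf\le0$. One may read $1+f(O)$ as the payoff of a bet that has no expected gain under $Q$.

**Lemma 1.** *Let $C\subset\mathcal D$ be convex, $Q\in\mathcal D$ and $\lambda>0$. If $u:C\to\mathbb R$ is concave and $u(P)\le\lambda H^2(P,Q)$ on $C$, then a single test $f$ at $Q$ satisfies $u(P)\le32\lambda P(f-2f^2)$ for all $P\in C$.*

Suppose each $Q\in\mathcal D$ is assigned a tuple $(\varphi^Q,f_1^Q,\dots,f_N^Q)$, where $\|\varphi^Q\|_\infty\le B$ and the $f_v^Q$ are tests at $Q$. Let $\mathcal K$ be the weak-star closed convex hull of these tuples in $L^\infty(\nu)^{N+1}$. Fix positive rational weights $q_v$ with sum at most one.

*Procedure 1.*

(i) Start from $W_v=q_v$. For $i=1,\dots,m$, choose $(\varphi_i,f_{1,i},\dots,f_{N,i})\in\mathcal K$ with $\sum_vW_vf_{v,i}\le0$ everywhere. Then replace $W_v$ by $W_v\{1+f_{v,i}(O_i)\}$, rounded down to a rational number by a factor of at most $e^{1/m}$.

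(ii) Set $\hat\varphi=m^{-1}\sum_i\varphi_i$.

(iii) On $n'\ge n/2$ unused observations, compute $\hat\varphi(O_i)+\zeta_n\xi_i$, where the $\xi_i$ are independent random signs and $0<\zeta_n\le1$. Let $\hat\gamma$ be their mean, and let $\hat\sigma^2$ be $n/n'$ times their empirical variance.

The added signs serve only to exclude a degenerate variance.

**Lemma 2.** *Step (i) can be carried out measurably, and $\|\hat\varphi\|_\infty\le B$. Let $P\in\mathcal D$ and $\lambda_v\ge0$, and let $\mathcal L$ be convex and weak-star lower semicontinuous. Suppose that*
$$\mathcal L(\varphi^Q)\le\sum_v\lambda_vP\{f_v^Q-\tfrac32(f_v^Q)^2\}\quad\text{for every }Q\in\mathcal D.\tag{1}$$
*Then, for each $t>0$, with probability at least $1-e^{-t}$ under $P$,*
$$\mathcal L(\hat\varphi)\le m^{-1}\sum_v\lambda_v\{\log(e/q_v)+t\}.$$

### 3.2 Comparison with existing results

Robins and Rotnitzky (2001) and Ying (2024) study the existence of doubly robust estimating functions, for which convexity is also central. Theorem 1 requires no estimating function to be unbiased in two working models at once. Han and Wang (2013) combine several parametric models for a mean with missing outcomes.

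Shi et al. (2020) remark that a multiply robust estimator should exist whenever each submodel has an unbiased estimating equation. Under Assumption 1, Theorem 1 identifies the one further condition needed for uniform normal inference. Its necessity is in the spirit of van der Vaart (1991) and Hirano and Porter (2012). Its sufficiency is the main point, since differentiability does not ensure $\sqrt n$ estimability in general models (Ritov and Bickel, 1990).

## 4. Flexible estimation of nuisance parameters

For larger collections of learners we use a quantitative form of differentiability. We call $\gamma$ *smooth* if it satisfies the following assumption.

**Assumption 2.** There are functions $\varphi_Q$ and a constant $L$ such that, for all $P,Q\in\mathcal P$,
$$\|\varphi_Q\|_\infty\le L,\qquad |P\varphi_Q-\gamma(P)|\le LH^2(P,Q),\qquad \|\varphi_Q-\varphi_P\|_P\le LH(P,Q).$$

Thus $\varphi_Q$ is a bounded, Lipschitz, uncentered influence function with a second-order remainder. This is the kind of expansion that underlies debiased machine learning (Chernozhukov et al., 2018).

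### 4.1 Selective machine learning of smooth functionals

Consider $M$ candidates trained on separate data, on which we condition. Candidate $j$ consists of a bounded estimating function $\psi_j$, a convex set $C_j\subset\mathcal P$ and a convex function $b_j:C_j\to[0,\infty)$ such that
$$|P\psi_j-\gamma(P)|\le b_j(P)\quad\text{on }C_j .$$
The function $b_j$ is known, but its value at the true law is not.

**Theorem 2.** *Under the first two conditions of Assumption 2, there is a $\hat\varphi$ based on $m$ observations, with $\|\hat\varphi\|_\infty\le L$, such that for every $P\in\bigcup_jC_j$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$|P\hat\varphi-\gamma(P)|\le2\min_{j:P\in C_j}b_j(P)+258L\,\frac{\log(2eM)+t}{m}.$$

The familiar bias bounds are sums of products of nuisance errors, and these are not convex. However, a squared error of the form
$$\|E_P(U\mid\mathcal G)\|_P^2=\sup_{h\ \mathcal G\text{-measurable}}P(2hU-h^2)$$
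is convex in $P$, and this suffices.

**Corollary 1.** *In Theorem 2, replace $b_j$ by $\Pi_j=\sum_{i=1}^Iu_{ji}v_{ji}$, where $u_{ji},v_{ji}:C_j\to[0,1]$ have convex squares. Then the conclusion holds with the bound*
$$3\min_{j:P\in C_j}\Pi_j(P)+\frac{I+258L\{\log(2eM)+I\log(2\log_2m+3)+t\}}{m}.$$

Take $m=\lfloor n/2\rfloor$, and fix $\zeta_n$ and $I$. If $\log M=o(\sqrt n)$, Lemma 4 in the Appendix gives uniform normal inference wherever the best candidate's bound is uniformly $o(n^{-1/2})$. The other candidates may be inconsistent, and the analyst need not know which nuisance errors are small.

General bounds for linear functionals on unions of $M$ convex sets inflate the noise level to $\sqrt{\log M/n}$ (Cai and Low, 2004; Juditsky and Nemirovski, 2020). For a smooth functional the price of aggregation is the square of this quantity, so it can be ignored in the interval.

### 4.2 Nonparametric working models

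A *flat net* for $\mathcal M_k\subset\mathcal P$ consists of a number $w\ge0$, positive scales $\epsilon_0\le1$ and $\epsilon_{j+1}\le\epsilon_j/2$, and finite families $\mathcal C_0,\dots,\mathcal C_J$ of $w$-flat sets, such that:

- each member of $\mathcal C_{j+1}$ lies within $\epsilon_j$ of a member of $\mathcal C_j$;
- each $P\in\mathcal M_k$ lies within $\epsilon_J$ of a member of $\mathcal C_J$.

Only the number of flat sets is counted. Each of them may have infinite metric entropy.

**Theorem 3.** *Suppose Assumption 2 holds and $\mathcal M_1,\dots,\mathcal M_K$ have flat nets. There is a $\hat\varphi$ based on $m$ observations, with $\|\hat\varphi\|_\infty\le L$, such that for every $k$, $P\in\mathcal M_k$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$|P\hat\varphi-\gamma(P)|\le2(J+1)w+cL\Big\{\epsilon_0^2+\epsilon_J+\frac{h_0+t}{m}+\sum_{j=1}^J\epsilon_{j-1}\sqrt{\frac{h_j}{m}}\Big\}.$$
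*Here $c$ is absolute, the net is that of $\mathcal M_k$, and $h_j=\log(K|\mathcal C_j|)+j+4$.*

**Assumption 3.** For each $k\le K$ and each sufficiently small $\epsilon=2^{-i}$, there is a finite family $\mathcal C_{k,\epsilon}$ of flat sets. Every law in $\mathcal M_k$, and every member of $\mathcal C_{k,\epsilon/2}$, lies within $\epsilon$ of a member of $\mathcal C_{k,\epsilon}$. Moreover,
$$\sum_\epsilon\epsilon\sqrt{\log|\mathcal C_{k,\epsilon}|}<\infty .$$

This holds if $\mathcal M_k$ is the union of a family of flat sets with a finite entropy integral in the Hausdorff distance induced by $H$.

**Theorem 4.** *Under Assumptions 2 and 3, $\mathcal M=\bigcup_k\mathcal M_k$ admits uniform normal inference. If $(\mathcal P,H)$ is separable, the estimator can be chosen so that, in addition, at every $P\in\mathcal M$,*
$$\hat\gamma=n^{-1}\sum_{i=1}^n\varphi_P(O_i)+o_P(n^{-1/2}).$$

Entropy of order $\epsilon^{-p}$ satisfies Assumption 3 for $p<2$. This is the range in which the corresponding learning rate $n^{-1/(2+p)}$ is faster than $n^{-1/4}$. The usual $n^{-1/4}$ requirement is thus placed on just one working model, whose identity is unknown.

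## 5. Lower bounds

In parts (i)–(iii) below, $\gamma$ is the smooth functional of Section 2.1, with $X\in[0,1]$, $Y\in\{-1,1\}$ and $c_0\le1/16$.

**Theorem 5.**

*(i) For all $n$ and $M\ge2$, there are $M+1$ flat sets on whose union every estimator errs by at least $\min(\log M/n,\,1/8)$, with probability at least $1/4$ under some law.*

*(ii) There is a family of flat sets with Hausdorff entropy $O(\epsilon^{-2})$ on whose union no centered estimator exists.*

*(iii) There are two submodels, each with a bounded and exactly unbiased estimating function, on whose union no estimator is uniformly consistent.*

*(iv) There is an absolute constant $c$ such that, for each $n\ge2$, some functional on a union of two convex models has the following properties. It satisfies Assumption 2 with $L=c$. On either model it can be estimated with mean squared error at most $c/n$. On the union, every estimator errs by at least $1/2$, with probability at least $1/2$ under some law.*

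Parts (i) and (ii) show that the price in Theorem 2 and the exponent in Theorem 4 are optimal. Part (iii) shows that convexity cannot be dropped. By part (iv), flatness cannot be replaced by $\sqrt n$ estimability on each convex piece.

## 6. Applications

### 6.1 The ATE with an invalid instrument

Let $\mathcal A_k$ be a class of candidates for $\eta_k$, whose $\pi$ and $\mu$ components obey the bounds of $\mathcal P_{\rm IV}$ everywhere. Let $\mathcal M_k$ consist of the laws in $\mathcal P_{\rm IV}$ with $\eta_k\in\mathcal A_k$ and $\operatorname{Var}(Y\mid A,Z,X)\ge c_0$. In $\mathcal M_2$ we also require known signs for the two factors of $D$, say
$$\mu(1,X)-\mu(0,X)\ge\sqrt{c_0},\qquad 1-\mu(1,X)-\mu(0,X)\ge\sqrt{c_0}.\tag{2}$$

**Corollary 2.** *Suppose the supremum-norm covering numbers satisfy $\int_0^1\sqrt{\log N(\epsilon,\mathcal A_k,\|\cdot\|_\infty)}\,d\epsilon<\infty$ for $k=1,2,3$. Then both conclusions of Theorem 4 hold on $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$, with $\varphi_P-\gamma(P)$ the nonparametric efficient influence function.*

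For covariates in a cube, it suffices that any one of $\eta_1,\eta_2,\eta_3$ lie in a given Hölder ball of smoothness above $\dim(X)/2$. The other nuisance functions and the covariate density may be merely measurable. Lemma 2 of Sun et al. (2022) needs parametric classes, and it attains the nonparametric bound when all three models are correct. Here one correct model suffices for both conclusions.

### 6.2 Nonmonotone missing data

The next functional is not an average over a fully observed covariate, and its influence function generally has no closed form. Let $V\in\mathbb R^d$ have law $F$, dominated by a product measure. We observe $(R,V_R)$ for a random set $R\subset\{1,\dots,d\}$, with $\Pr(R=r\mid V)=g_r(V_r)$. Suppose that the complete pattern has conditional probability at least $1/2+c_0$ everywhere. The target is $\gamma=Fh$ for a known function $|h|\le1$.

**Corollary 3.** *Let $\mathcal M_1$ restrict $(\sqrt{g_r})_r$ to a class with a finite supremum-norm entropy integral, leaving $F$ free. Let $\mathcal M_2$ restrict $F$ to a class with a finite Hellinger entropy integral, leaving $g$ free. Then both conclusions of Theorem 4 hold on $\mathcal M_1\cup\mathcal M_2$.*

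## 7. Discussion

To establish multiple robustness for a new parameter, it is enough to check smoothness and then examine each working model on its own. Our results concern what is statistically attainable. Procedure 1 solves convex problems in function space, and we make no claim about its computing cost or its performance in small samples. Section 4 assumes bounded influence functions, which excludes weak identification. For the linear functionals they treat, Gu et al. (2026) and Gu (2026) use localized Rademacher complexities, which can be smaller than supremum-norm entropies. Obtaining that refinement for general functionals is a natural next step.

## Appendix A. Proofs

The constant $c$ may change from line to line. Write $H=H(P,Q)$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and the triangle inequality give
$$|(P-Q)g|\le2H\|g\|_Q+H^2\|g\|_\infty,\qquad \|g\|_P\le\|g\|_Q+H\|g\|_\infty.\tag{A1}$$

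We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal Y$ be convex. If a real function $G(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yG=\sup_y\min_xG$.

In the weak-star topology of $L^\infty(\nu)$, bounded closed sets are compact and $f\mapsto Pf$ is continuous. The map $f\mapsto Pf^2=\sup_hP(2hf-h^2)$, with $h$ ranging over bounded functions, is convex and lower semicontinuous.

### Proof of Lemma 1

Fix $P\in C$. Put $r=(p-q)/(p+q)$, with $0/0=0$, and $\Lambda=\frac12\int(p-q)^2/(p+q)\,d\nu\ge H^2/2$. Then $Pr=\Lambda$, $Qr=-\Lambda$ and $Pr^2\le2\Lambda$. Hence $f=r/8$ is a test at $Q$ with
$$P(f-2f^2)\ge\Lambda/16\ge H^2/32 .$$
So $\sup_{P\in C}\min_f\{u(P)-32\lambda P(f-2f^2)\}\le0$. The tests at $Q$ form a compact convex set, and the minimax theorem finishes the proof. ∎

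### Proof of Lemma 2

Fix a positive rational vector $W$. For each $Q\in\mathcal D$, the tuple assigned to $Q$ has $Q\sum_vW_vf_v\le0$. By the minimax theorem, one tuple in $\mathcal K$ has this property for all $Q\in\mathcal D$ at once. For that tuple, $\sum_vW_vf_v\le0$ almost everywhere, and everywhere after a change on a null set. Fix one such tuple for each of the countably many $W$. Round to the first admissible rational in a fixed enumeration. The procedure is then measurable.

The total weight never increases, so
$$\prod_{i\le m}\{1+f_{v,i}(O_i)\}\le e/q_v .$$
For $|f|\le1/8$ we have
$$P\{(1+f)^{-1}\}\le1-P(f-\tfrac32f^2)\le\exp\{-P(f-\tfrac32f^2)\}.$$
Let $G_v=\sum_iP(f_{v,i}-\frac32f_{v,i}^2)$. Since $f_{v,i}$ depends only on earlier observations, successive conditioning gives
$$E\Big[e^{G_v}\prod_i\{1+f_{v,i}(O_i)\}^{-1}\Big]\le1,\qquad\text{hence}\qquad Ee^{G_v}\le e/q_v .$$

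Inequality (1) defines a closed convex set of tuples, so it holds throughout $\mathcal K$. Convexity of $\mathcal L$ now yields $m\mathcal L(\hat\varphi)\le\sum_v\lambda_vG_v$. We may assume $\lambda=\sum_v\lambda_v>0$. By Jensen's inequality,
$$E\exp\Big[\sum_v(\lambda_v/\lambda)\{G_v-\log(e/q_v)\}\Big]\le1 .$$
Markov's inequality gives the result. ∎

### Two auxiliary lemmas

Let uniformly bounded functions $\varphi_Q$ be given for $Q\in\mathcal P$. For $Q\in\mathcal D$, choose $Q^*\in\mathcal P$ whose distance from $Q$ is within $m^{-1/2}$ of the infimum, and set $\varphi^Q=\varphi_{Q^*}$. For $P\in\mathcal P$,
$$H(P,Q^*)\le2H(P,Q)+m^{-1/2},\qquad H^2(P,Q^*)\le8H^2(P,Q)+2/m.\tag{A2}$$

**Lemma 3.** *For $v\le N$, let $C_v\subset\mathcal P$ be convex and $\lambda_v>0$. Let $\mathcal L_v(\varphi,P)$ be real, convex and lower semicontinuous in $\varphi$, and concave in $P\in C_v$. Suppose $\mathcal L_v(\varphi_Q,P)\le\lambda_vH^2(P,Q)$ for all $Q\in\mathcal P$ and $P\in C_v$. Then one $\hat\varphi$ satisfies, for each $v$, $P\in C_v$ and $t>0$,*
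$$\Pr\nolimits_P\big[\mathcal L_v(\hat\varphi,P)>258\lambda_v\{\log(eN)+t\}/m\big]\le e^{-t}.$$

*Proof.* By (A2), $\mathcal L_v(\varphi^Q,P)-2\lambda_v/m\le8\lambda_vH^2(P,Q)$ on $C_v$. Lemma 1 gives a test $f_v^Q$ that bounds the left side by $256\lambda_vP\{f_v^Q-2(f_v^Q)^2\}$ on $C_v$. Apply Lemma 2 with $q_v=1/N$. ∎

**Lemma 4.** *In step (iii) of Procedure 1, suppose $\|\hat\varphi\|_\infty\le B_n$ with $B_n+1=o(\zeta_n\sqrt n)$. Suppose also that $\|\hat\varphi\|_P=O_P(1)$ and $\sqrt n|P\hat\varphi-\gamma(P)|=o_P(\zeta_n)$, uniformly on $\mathcal M$. Then $(\hat\gamma,\hat\sigma)$ gives uniform normal inference on $\mathcal M$.*

*Proof.* Condition on $\hat\varphi$. The summands are independent and identically distributed, with variance $s^2\in[\zeta_n^2,\|\hat\varphi\|_P^2+1]$. They differ from their mean by at most $2B_n+1$. The Berry–Esseen error and the root mean squared relative error of the empirical variance are therefore both $O\{(B_n+1)/(\zeta_n\sqrt n)\}=o(1)$. The standardized bias is $o_P(1)$, so the pivot is uniformly asymptotically normal. The conditional law of $\Delta_n$ is approximated by a centered normal law with variance $O_P(1)$, so $\hat\gamma$ is centered. ∎

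### Proof of Theorem 1

Clearly (c) implies (a).

**(b) implies (c).** Definition 3 with $\delta=H(P,Q)$, together with (A1), shows that $\gamma$ is Lipschitz on $\mathcal M$. For every $\delta$ and all $P,Q\in\mathcal M$, it follows that
$$|P\varphi_{Q,\delta}-\gamma(P)|\le\delta\omega(\delta)+cH^2/\delta,\qquad P\varphi_{Q,\delta}^2\le2L^2+2L^2H^2/\delta^2.\tag{A3}$$
The first bound is the definition when $H\le\delta$. When $H>\delta$, compare $P$ with $Q$ using (A1) and the Lipschitz property, and note that $H\le H^2/\delta$. The second bound follows from (A1).

Choose $T_n\to\infty$ so slowly that $\delta=T_n/\sqrt n\to0$ and $T_n\omega(\delta)\to0$. Fix a maximal $(T_n\sqrt n)^{-1}$-separated grid in each $\Theta_k$. By Assumption 1(ii), each $P\in\mathcal M$ is within $L/(T_n\sqrt n)$ of a law $P'$ in a flat set indexed by a grid point. The laws of the two samples differ by $o(1)$ in total variation, and $\sqrt n|\gamma(P)-\gamma(P')|\to0$. We take $\zeta_n=1$, which keeps $\hat\sigma$ away from zero. It therefore suffices to treat laws in these flat sets.

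Compute each $\hat a_k$ from $m=\lfloor n/4\rfloor$ observations, and retain the grid points within $T_n/\sqrt n$ of it. At most $K(cT_n^2)^d$ points are retained. They include the true one with probability tending uniformly to one. If none is retained, put $\hat\varphi=0$.

On the next $m$ observations, apply Lemma 3 with $\mathcal P=\mathcal M$ and $\varphi_Q=\varphi_{Q,\delta}$. On each retained flat set, use the three losses
$$\pm\{P\varphi-\gamma(P)\}-\delta\omega(\delta),\qquad P\varphi^2-2L^2,$$
which are affine in $P$. By (A3), uniformly,
$$\sqrt n|P\hat\varphi-\gamma(P)|\le T_n\omega(\delta)+O_P\Big(\frac{\log T_n}{T_n}\Big),\qquad P\hat\varphi^2\le2L^2+O_P\Big(\frac{\log T_n}{T_n^2}\Big).$$
Also $\|\hat\varphi\|_\infty\le L\sqrt n/T_n$. Lemma 4 applies.

**(a) implies (b).** Let $b_n=\sup_{k\ge n}\sup_P|E_P\tanh\Delta_k|$, which tends to zero. For small $\delta$, set
$$\epsilon=b_{\lfloor1/\delta\rfloor}^{1/2}+\delta^{1/2},\qquad n=\lceil\epsilon^2/\delta^2\rceil .$$
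Then $\epsilon\to0$, $n\ge1/\delta$, $b_n\le\epsilon^2$ and $\epsilon\le\delta\sqrt n\le2\epsilon$. All bounds below are uniform over $P,Q\in\mathcal M$ with $H(P,Q)\le\delta$.

Put $\Delta=\sqrt n\{\hat\gamma-\gamma(Q)\}$, $S=\tanh\Delta$ and $x=\sqrt n\{\gamma(P)-\gamma(Q)\}$. By tightness, $\kappa=E_Q\tanh'\Delta$ is bounded away from zero. The sample laws differ by at most $2\epsilon$ in total variation, so
$$E_Q\{\tanh\Delta-\tanh(\Delta-x)\}=O(\epsilon).$$
The integrand has the sign of $x$. By tightness, its mean is at least $c\min(|x|,1)$ in absolute value, so $x=O(\epsilon)$. Expanding $E_P\tanh(\Delta-x)=O(\epsilon^2)$ in $x$ now gives
$$\kappa x=E_PS-E_QS+O(\epsilon^2).\tag{A4}$$

We next linearize the product density. Write $\sqrt p=\alpha\sqrt q+u$, with $u\perp\sqrt q$ in $L^2(\nu)$. Then $\alpha=1-H^2/2$ and $\|u\|^2=1-\alpha^2\le H^2$. The terms in the expansion of $\prod_i\sqrt p(o_i)$ are orthogonal. Those with at least two factors $u$ have total squared norm
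$$\Pr\{\mathrm{Bin}(n,1-\alpha^2)\ge2\}=O(\epsilon^4).$$
Since $1-\alpha^n=O(\epsilon^2)$,
$$\prod_i\sqrt p(o_i)=\prod_i\sqrt q(o_i)+\sum_iu(o_i)\prod_{j\ne i}\sqrt q(o_j)+O_{L^2}(\epsilon^2),$$
where the sum has norm $O(\epsilon)$. Square this identity and use $p-q=2u\sqrt q+O_{L^1}(H^2)$ to obtain
$$\prod_ip(o_i)-\prod_iq(o_i)=\sum_i(p-q)(o_i)\prod_{j\ne i}q(o_j)+O_{L^1}(\epsilon^2).\tag{A5}$$

Define $\chi(o)=\sum_i\{E_Q(S\mid O_i=o)-E_QS\}$ for every $o$, by integrating out the other observations and any randomization. Then $|\chi|\le2n$, and the Cauchy–Schwarz and Bessel inequalities give $Q\chi^2\le n$. By (A4) and (A5), $\kappa x=P\chi+O(\epsilon^2)$.

Therefore $\varphi_{Q,\delta}=\gamma(Q)+\chi/(\kappa\sqrt n)$ obeys the norm bounds of Definition 3, with error $O(\epsilon^2/\sqrt n)=O(\epsilon\delta)$. For $\delta$ bounded away from zero, take $\varphi_{Q,\delta}=0$. ∎

### Proof of Theorem 2 and Corollary 1

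The $2M$ losses $\pm P(\varphi-\psi_j)-b_j(P)$ are concave on $C_j$. Each lies between $\pm\{P\varphi-\gamma(P)\}-2b_j(P)$ and $\pm\{P\varphi-\gamma(P)\}$. Lemma 3 with $\lambda_v=L$ proves the theorem.

For the corollary, let $\theta$ range over the numbers $2^l$ with $|l|\le\lceil\log_2m\rceil$. For $u,v\in[0,1]$,
$$uv\le\min_\theta\tfrac12(\theta u^2+v^2/\theta)\le\tfrac54uv+\frac1{2m}.$$
To see the upper bound, take $\theta$ within a factor two of $v/u$ if this ratio lies in $[1/m,m]$, and take the nearer endpoint otherwise. Apply Theorem 2 to the convex bounds $\frac12\sum_i(\theta_iu_{ji}^2+v_{ji}^2/\theta_i)$. There are at most $M(2\log_2m+3)^I$ of them. ∎

### Proof of Theorem 3

Fix a working model and its net. Assign to each member of $\mathcal C_{j+1}$ a parent in $\mathcal C_j$ within $\epsilon_j$ of which it lies. Put
$$d_j=\epsilon_0+\sqrt{h_j/m},\qquad \lambda_0=8L,\qquad \lambda_j=L\epsilon_{j-1}/d_j\ \ (j\ge1),\qquad \kappa_i=\tfrac32+2^{-i-1}.$$
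Then $\sum_j\lambda_j\le10L$.

Fix $Q\in\mathcal D$ and a sign $s$, and write $\mathcal B(P)=s\{P\varphi^Q-\gamma(P)\}$. We construct a test at $Q$ for every node, by induction on its level. If $C\in\mathcal C_j$ and $f_0,\dots,f_j$ are the tests of its ancestors and itself, we will have
$$\mathcal B(P)\le a_j+32\sum_{l\le j}\lambda_lP(f_l-\kappa_{j-l}f_l^2)\quad\text{for all }P\in C,\tag{A6}$$
where $a_0=2w+2L/m$ and $a_{j+1}=a_j+2w+cL\epsilon_jd_{j+1}$. These constants do not depend on $Q$.

*Level zero.* Let $\ell$ be the affine approximation of $\gamma$ on $C$. By (A2), the affine function $s\{P\varphi^Q-\ell(P)\}-w-2L/m$ is at most $\lambda_0H^2(P,Q)$ on $C$. Lemma 1 gives (A6), since $\kappa_0=2$.

*Passing to nearby laws.* Suppose (A6) holds on $C$. Let $P\in\mathcal P$ and $P'\in C$ satisfy $H(P,P')\le\epsilon_j$. Because $P\varphi_P=\gamma(P)$,
$$s\{\mathcal B(P)-\mathcal B(P')\}=(P-P')(\varphi_{Q^*}-\varphi_P)-\{P'\varphi_P-\gamma(P')\}.$$
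By Assumption 2, (A1) and (A2),
$$|\mathcal B(P)-\mathcal B(P')|\le4L\epsilon_jH(P,Q)+2L\epsilon_jm^{-1/2}+3L\epsilon_j^2 .$$
Next let $g=f_l-\kappa_{j-l}f_l^2$, so that $|g|\le\frac54|f_l|$. Let $\theta=\kappa_{j-l}-\kappa_{j+1-l}=2^{l-j-2}$. By (A1),
$$P'g-Pg\le\tfrac52\epsilon_j\|f_l\|_P+\epsilon_j^2\le\theta Pf_l^2+2\epsilon_j^2/\theta\le\theta Pf_l^2+8\epsilon_0\epsilon_j,$$
where we used $2^j\epsilon_j\le\epsilon_0$. Combining both bounds with (A6) at $P'$ gives
$$\mathcal B(P)\le a_j+cL\epsilon_j(\epsilon_0+m^{-1/2})+4L\epsilon_jH(P,Q)+32\sum_{l\le j}\lambda_lP(f_l-\kappa_{j+1-l}f_l^2).\tag{A7}$$

*Induction step.* Inequality (A7) holds on each child $C'$ of $C$. We have $\epsilon_0+m^{-1/2}\le d_{j+1}$ and
$$4L\epsilon_jH\le\lambda_{j+1}H^2+4L\epsilon_jd_{j+1}.$$
Let $\ell'$ be the affine approximation of $\gamma$ on $C'$. Then the affine function
$$s\{P\varphi^Q-\ell'(P)\}-w-a_j-cL\epsilon_jd_{j+1}-32\sum_{l\le j}\lambda_lP(f_l-\kappa_{j+1-l}f_l^2)$$
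is at most $\lambda_{j+1}H^2(P,Q)$ on $C'$. Lemma 1 supplies $f_{j+1}$ and proves (A6) on $C'$.

*Conclusion.* Run Procedure 1 with the tests for all models, nodes and signs. Give a test at level $j$ the weight $q_v=2^{-j-3}/(K|\mathcal C_j|)$. The weights sum to at most $1/2$, and $\log(e/q_v)\le h_j$.

For $P\in\mathcal M_k$, choose a member of $\mathcal C_J$ within $\epsilon_J$ of which $P$ lies. This choice does not depend on $Q$. Since $H\le\sqrt2$ and $\kappa_i\ge3/2$, (A7) with $j=J$ verifies (1) along its ancestral line, with multipliers $32\lambda_l$ and
$$\mathcal L(\varphi)=s\{P\varphi-\gamma(P)\}-a_J-cL\epsilon_J .$$
By Lemma 2, with probability at least $1-e^{-t}$,
$$s\{P\hat\varphi-\gamma(P)\}\le a_J+cL\epsilon_J+32\sum_{j\le J}\lambda_j(h_j+t)/m .$$
Finally, $\lambda_jh_j/m\le L\epsilon_{j-1}\sqrt{h_j/m}$ for $j\ge1$, and $\sum_j\epsilon_j\epsilon_0\le2\epsilon_0^2$. A union bound over the two signs completes the proof. ∎

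### Proof of Theorem 4

Assumption 3 implies $\epsilon^2\log|\mathcal C_{k,\epsilon}|\to0$. We can therefore choose a dyadic $\epsilon_0=o(m^{-1/4})$ with $\log|\mathcal C_{k,\epsilon_0}|=o(\sqrt m)$ for all $k$. Apply Theorem 3 with $w=0$, $\epsilon_j=2^{-j}\epsilon_0$ and $\epsilon_J\le1/m$.

The sum $\sum_j\epsilon_{j-1}\sqrt{h_j}$ is bounded by $c\epsilon_0$ plus twice a tail of the series in Assumption 3. Hence the bias is $O_P(\omega_m/\sqrt m)$, uniformly on $\mathcal M$, for some decreasing sequence $\omega_m\to0$. Let $m/n$ and $\zeta_n$ tend to zero so slowly that $\omega_m\sqrt{n/m}=o(\zeta_n)$ and $\zeta_n\sqrt n\to\infty$. Lemma 4 gives the first claim.

For the second, let $(P_j)$ be dense in $\mathcal P$. For integers $i,j\le\sqrt m$, the ball $\{P\in\mathcal D:H(P,P_j)\le1/i\}$ is convex. On this ball, (A1), Assumption 2 and (A2) give
$$\|\varphi^Q-\varphi_{P_j}\|_P\le LH(P_j,Q^*)+2L/i\le2LH(P,Q)+5L/i .$$
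Thus $P(\varphi^Q-\varphi_{P_j})^2-50L^2/i^2\le8L^2H^2(P,Q)$, and the left side is affine in $P$. Add the tests supplied by Lemma 1, each with weight $1/(2m)$. The bias bound is unaffected.

Fix $P$ and $i$, and choose $j$ with $H(P,P_j)\le1/i$. Lemma 2 gives $\|\hat\varphi-\varphi_P\|_P\le9L/i+o_P(1)$. Since $i$ is arbitrary, $\|\hat\varphi-\varphi_P\|_P=o_P(1)$. The expansion follows from Chebyshev's inequality given $\hat\varphi$, because $\zeta_n\to0$ and $m/n\to0$. ∎

### Proof of Theorem 5

Let $P_0$ have $X$ uniform, $\pi=1/2$, $\mu(1,\cdot)=1/2$, $\mu(0,\cdot)=1/4$, and $Y$ an independent random sign. Let $r_j$ be the Rademacher functions on $[0,1]$. For $0<h\le1/4$, define
$$dP_j/dP_0=1+hr_j(X)(2Z-1+ZAY).$$
Under $P_j$ we have $\pi=(1+hr_j)/2$ and $\beta=4hr_j/(1+hr_j)$, while $\mu$ and the law of $X$ are unchanged. Hence
$$\gamma(P_0)=0,\qquad \gamma(P_j)=-4h^2/(1-h^2).$$
Let $C_j$ be the set of laws with the same $(\pi,\mu)$ as $P_j$. It is flat, as shown in the proof of Corollary 2. The $r_j$ are orthonormal, and $2Z-1+ZAY$ has mean zero and variance at most two under $P_0$. Therefore
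$$\chi^2\Big(M^{-1}\sum_{j=1}^MP_j^n,\ P_0^n\Big)\le e^{2nh^2}/M.\tag{A8}$$

(i) Take $h^2=\min\{\log M/(2n),1/16\}$. The two laws in (A8) are then at total variation distance at most $1/2$, while the target values differ by at least $4h^2$. The usual testing bound applies to $C_0,\dots,C_M$.

(ii) Take $C_0$ together with, for each $h=2^{-i}\le1/4$, the first $M=\lceil\exp(h^{-2})\rceil$ sets $C_j$. Replacing the factor $\pi$ in the likelihood shows that these sets are at Hausdorff distance $O(h)$ from $C_0$. The entropy is thus $O(\epsilon^{-2})$.

Along $n=h^{-4}/4$, the bound (A8) tends to zero and $\sqrt n\gamma(P_j)\to-2$. For a centered estimator, both $E_{P_0}\tanh(\sqrt n\hat\gamma)$ and $E_{P_0}\tanh(\sqrt n\hat\gamma+2)$ would tend to zero. This contradicts tightness.

(iii) Take $h=1/4$ and the submodels $\{P_0\}$ and $\{P_j:j\ge1\}$. On each, a constant function is unbiased. Let $M\to\infty$ in (A8).

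(iv) We use the Gilbert–Varshamov construction. Let $k=100n$ and $\langle\theta,\theta'\rangle=k^{-1}\sum_x\theta_x\theta_x'$, with norm $|\cdot|$. Since $\sum_{i\le n}\binom ki\le(100e)^n<2^{9n}$, we can greedily choose $a_1,\dots,a_k\in\mathbb F_2^{9n}$ such that any $n$ are linearly independent. The set
$$V_1=\{((-1)^{u\cdot a_x})_{x\le k}:u\in\mathbb F_2^{9n}\}$$
is a group under coordinatewise multiplication. Any $n$ coordinates of a uniform element are independent random signs.

As $2^{9n}e^{-k/8}<1$, Hoeffding's inequality gives a sign vector $v$ with $\langle v,\theta\rangle\le1/2$ for all $\theta\in V_1$. Let $V_2=vV_1$, and let $C_i$ be the convex hull of $V_i$. Then $\langle\theta,\theta'\rangle\le1/2$ on $C_1\times C_2$.

Under $P_\theta$, let $X$ be uniform on $\{1,\dots,k\}$ and let $Y=\pm1$ with $E(Y\mid X)=\theta_X/2$. The Hellinger distance is comparable to $|\theta-\theta'|$. Fix a smooth $g$ that equals zero on $(-\infty,3/4]$ and one on $[1,\infty)$. Put $\gamma=0$ and $\varphi_\theta=0$ on $C_1$. On $C_2$, put
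$$\gamma=g(|\theta|^2),\qquad \varphi_\theta=g(|\theta|^2)+2g'(|\theta|^2)(2Y\theta_X-|\theta|^2).$$
Both vanish unless $|\theta|^2>3/4$, and in that case $\theta$ is at distance at least $1/4$ from $C_1$. So the definitions agree on $C_1\cap C_2$. Assumption 2 follows from Taylor's theorem within $C_2$, and from this separation for the other pairs.

On $C_1$ the estimator zero is exact. On $C_2$, the U-statistic $U$ with kernel $4kYY'1(X=X')$ has mean $|\theta|^2$ and variance $O(1/n+k/n^2)$. Hence $g(U)$ has mean squared error $O(1/n)$.

Finally, $n$ observations involve at most $n$ coordinates of $\theta$. Uniform priors on $V_1$ and $V_2$ thus give the same law to the sample, while $\gamma=0$ on $V_1$ and $\gamma=1$ on $V_2$. ∎

### Proof of Corollary 2

We first show that, for $|U|\le1$ and versions of the conditional means bounded by one,
$$\|E_P(U\mid\mathcal G)-E_Q(U\mid\mathcal G)\|_P\le5H(P,Q).\tag{A9}$$
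Call the difference $d$, and let $g=d\{U-E_Q(U\mid\mathcal G)\}$. Then $Qg=0$, $Pg=Pd^2$ and $|g|\le2|d|\le4$. By (A1), $\|d\|_P^2\le4H\|d\|_P+4H^2$, which implies (A9).

*Smoothness.* Let $T$ collect the variables $1(Z=z,A=a)$ and $Y1(Z=z,A=a)$. Choose versions of $\theta_P(X)=E_P(T\mid X)$ that take all their values in the compact set allowed by $\mathcal P_{\rm IV}$. Then $\beta=G(\theta_P)$ for a rational function $G$ that is smooth near this set. The uncentered efficient influence function is
$$\varphi_Q=G(\theta_Q)+\nabla G(\theta_Q)^\top(T-\theta_Q).$$
It is bounded, and
$$|P\varphi_Q-\gamma(P)|\le c\|\theta_P-\theta_Q\|_P^2,\qquad |\varphi_Q-\varphi_P|\le c|\theta_Q-\theta_P| .$$
Assumption 2 follows from (A9).

*Flatness.* Let $C_k(a,v)$ consist of the laws in $\mathcal P_{\rm IV}$ with $\eta_k=a$ and $\operatorname{Var}(Y\mid A,Z,X)\ge v$, and with (2) if $k=2$. Mixing preserves the variance bound, the interval bounds on $\pi$ and $\mu$, and any common value of $\pi$ or $\mu$. For $k=1,3$ it also preserves $D$. For $k=2$, the mixing weights given $(Z,X)$ do not depend on $Z$, because $\pi$ is common. Thus (2) is preserved, and (2) implies $D\ge c_0$.

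For $k=1$, write $\pi_Z=Z\pi+(1-Z)(1-\pi)$. Then
$$\gamma(P)=P\{(2Z-1)(A-\mu)Y/(\pi_ZD)\}$$
is affine. For $k=2$, given $\pi$, the pair $(\beta,\tau)$ is characterized by
$$E(Y-\beta A-\tau\mid Z,X)=0,\qquad E\{(2Z-1)A(Y-\beta A-\tau)/\pi_Z\mid X\}=0 .$$
For $k=3$, given $\mu$, the pair $(\beta,\rho)$ is characterized by
$$E\{(A-\mu)(Y-\beta A)-\rho\mid Z,X\}=0 .$$
These are the representations of Sun et al. (2022, Theorem 1), and the solutions are unique because $D\ne0$. The equations are preserved by mixing, and $\gamma(P)=P\beta$ is affine when $\beta$ is fixed. Hence each $C_k(a,v)$ is flat.

*Entropy.* The outcome regression is
$$\bar y=\beta A+\tau+\rho(A-\mu)/\sigma^2,$$
which is Lipschitz in the five nuisance functions. Let $P\in C_k(a,v)$ with $v\ge c_0/2$, and let $a'\in\mathcal A_k$ be uniformly close to $a$. Keep the law of $X$ and the other nuisance functions, and replace $a$ by $a'$. This gives new values $\pi',\mu',\bar y'$. Define $P'$ using $\pi'$ and $\mu'$, and multiply the conditional density of $Y$ by
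$$1+(\bar y'-\bar y)(Y-\bar y)/\operatorname{Var}_P(Y\mid A,Z,X).$$
Then $P'$ has regression $\bar y'$, so $\eta_k(P')=a'$. Both $|dP'/dP-1|$ and the change in conditional variance are $O(\|a-a'\|_\infty)$.

Consequently there is a constant $c_1$ such that, for small $\epsilon$, $C_k(a,v)$ lies within $\epsilon$ of $C_k(a',v-\epsilon/2)$ whenever $\|a-a'\|_\infty\le\epsilon/c_1$. The sets $C_k(a,c_0-\epsilon)$, with $a$ in a minimal $\epsilon/c_1$-net of $\mathcal A_k$, satisfy Assumption 3. The sample space is Euclidean, so $\mathcal P_{\rm IV}$ is separable. ∎

### Proof of Corollary 3

Let $P$ and $Q$ correspond to $(g,F)$ and $(g',F')$. The observed density under $P$ is $g_rf_r$, where $f_r$ is the density of $V_r$. Below, $\int$ includes summation over $r$. Each of $gf$, $gf'$, $g'f$ and $g'f'$ integrates to one, so
$$\int\{(g+g')(f+f')-4\sqrt{gg'ff'}\}=2H^2(P,Q).$$
By the inequality of arithmetic and geometric means, the integrand dominates each of
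$$(g+g')(\sqrt f-\sqrt{f'})^2,\qquad (f+f')(\sqrt g-\sqrt{g'})^2,\qquad |g-g'||f-f'| .$$
With $H=H(P,Q)$, it follows that
$$H^2(F,F')\le2H^2,\qquad \sum_r\|g_r-g_r'\|_F^2\le8H^2,\qquad \int|g-g'||f-f'|\le2H^2.\tag{A10}$$
In particular, $\gamma$ is identified.

Following Robins et al. (1994), define $\mathcal I_Qu=\sum_rg_r'E_{F'}(u\mid V_r)$, using fixed regular conditional laws. In supremum norm, $\mathcal I_Q$ is within $1-2c_0$ of the identity. Thus $u_Q=\mathcal I_Q^{-1}h$ exists and is bounded by $1/(2c_0)$. Put $\varphi_Q=E_{F'}(u_Q\mid V_r)$ on the event $R=r$.

We have $\int g'f\varphi_Q=Fh$ and $\int gf'\varphi_Q=F'u_Q=\int g'f'\varphi_Q$. Hence
$$P\varphi_Q-\gamma(P)=\int(g-g')(f-f')\varphi_Q=O(H^2).$$
Also $F(u\,\mathcal I_Pu)=\sum_rF[g_r\{E_F(u\mid V_r)\}^2]\ge\|u\|_F^2/2$. By (A9) and (A10),
$$\|u_Q-u_P\|_F\le2\|(\mathcal I_P-\mathcal I_Q)u_Q\|_F=O(H).$$
A second use of (A9) gives $\|\varphi_Q-\varphi_P\|_P=O(H)$, which proves Assumption 2.

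The observed density is linear in $F$ for fixed $g$, and linear in $g$ for fixed $F$. Fixing either factor therefore gives a flat set. Changing $g$ alone moves the observed law by at most $(\sum_r\|\sqrt{g_r}-\sqrt{g_r'}\|_\infty^2)^{1/2}$. Changing $F$ alone moves it by at most $H(F,F')$. Assumption 3 follows, and the model is separable. ∎
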